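# Painlevé–Kuratowski Convergence for Almost Every Shift of a Strong Vector Quasi-Equilibrium Problem with Hölder Constraints of Codimension at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the solution sets of a generalized strong vector quasi-equilibrium problem with domination structure on a compact set. For continuously convergent data, their Painlevé–Kuratowski convergence is shown to be equivalent to the gap function hypothesis $(H_g)$ together with a consistency condition, which cannot be omitted. We then remove both conditions for almost every shift of the problem. Suppose that the cones are solid and that the constraint map is locally Hölder on $\mathbb R^d$, $d\ge2$, with compact convex values of dimension at least $d-1$. Take almost any translation of its argument, and any shift of the objective along an interior direction of the cones outside a countable set. Then the solution sets converge under every perturbation whose data and scalarizations converge continuously (in the Hausdorff metric for sets) and whose constraint maps are upper semicontinuous and convex-valued. The dimensions of the constraint sets for which this always holds are exactly $d$ for continuous maps, $d-1$ and $d$ for Hölder maps of exponent less than one, and $0$, $d-1$ and $d$ for Lipschitz maps.

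**Keywords:** strong vector quasi-equilibrium problem; domination structure; Painlevé–Kuratowski convergence; gap function; Nikodym set

**Mathematics Subject Classification:** 49J53; 49K40; 28A75

## 1 Introduction

Vector quasi-equilibrium problems give a common model for vector optimization, vector quasi-variational inequalities and games with coupled constraints. Their data are seldom known exactly, so one asks whether the solution sets $S_n$ of approximating problems converge to the solution set $S$. The difficult inclusion is $S\subset\liminf S_n$.

The usual approach goes back to Zhao [19] and Kien [14]. It assumes that a gap function stays uniformly away from zero outside each neighborhood of $S_n$. In [8], Fang, Li and Teo derived lower convergence for set-valued weak vector variational inequalities from such a hypothesis. In [1], Anh et al. studied necessary and sufficient conditions for vector quasi-equilibrium problems by means of gap functions. In [2, Theorem 4.9], Bantaojai and Wangkeeree stated that this hypothesis, called $(H_g)$, characterizes lower convergence for a quasi-equilibrium problem with domination structure based on that of Fu and Wang [10]. Recently, Cotrina, Fierro and López [6] treated value functions and outer convergence of solution maps under variational convergence. The hypothesis $(H_g)$ involves the unknown sets $S_n$, and it has to be checked again for each perturbation.

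Another line of work shows that most problems are stable. Fort [9] and Tan, Yu and Yuan [18] did this in the sense of Baire category in a space of all data, which gives no information on a prescribed finite-dimensional family. Results for such families, such as those of Spingarn and Rockafellar [17] and Ioffe [11], rest on Sard-type theorems and require differentiable or tame data.

This paper improves the main theorem of [2] in two steps.

First, Theorem 3.2 gives an exact criterion for continuously convergent data on a compact set. The cones may be perturbed and may have empty interior, and neither solvability nor continuity of the perturbed constraints is assumed. The criterion consists of $(H_g)$ and a consistency condition. The latter is missing from [2], and Example 3.3 shows that the sufficiency stated there fails without it.

Second, Theorem 4.4, our main result, shows that both conditions hold automatically for almost every shift of the problem, simultaneously for all perturbations of the kind described in the abstract. It concerns solid cones and convex-valued constraint maps on $\mathbb R^d$, $d\ge2$. The following table lists the maps it covers, and Corollary 4.8 shows that no dimension can be added to any row.

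| Constraint map | Dimensions allowed for its values |
|---|---|
| continuous | $d$ |
| $\gamma$-Hölder, $0<\gamma<1$ | $d-1,\ d$ |
| Lipschitz | $0,\ d-1,\ d$ |

Dimensions $d$ and $0$ follow from classical measure theory. The new case is dimension $d-1$, which covers one equality constraint whose coefficients depend on the state, such as a budget identity. Here the obstruction is a Nikodym set, and we show that Hölder continuity excludes it. We use Córdoba's $L^2$ method [5], but integrate over a polynomial range of scales, which cancels the usual logarithmic loss.

Section 2 fixes the problem and recalls some tools. Section 3 proves the criterion. Section 4 proves the main result and gives examples showing the role of its assumptions.

## 2 Preliminaries

Let $X,Y,Z$ be metric linear spaces, let $A\subset X$ be nonempty, compact and convex, and let $E\subset Y$ be nonempty and compact. The data are the following maps, all with nonempty values:

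- $K:A\to2^A$ and $T:A\to2^E$, with closed values;
- $f:E\times A\times A\to2^Z$, with compact values and lower semicontinuous in its first variable;
- $P:A\to2^Z$, whose values are proper closed convex cones.

We consider the problem

$$\text{(GSVQEP)}\qquad\text{find }x\in K(x)\text{ such that }\ \forall y\in K(x)\ \ \exists t\in T(x):\ f(t,x,y)\subset P(x).$$

Its solution set is $S$, and its feasible set is $\tilde K=\{x\in A:x\in K(x)\}$.

A *scalarization* is a function $\Delta:A\times Z\to\mathbb R$, continuous in $z$, such that $\Delta(x,z)\le0$ exactly when $z\in P(x)$. One choice is $\operatorname{dist}(z,P(x))$. If $e(x)\in\operatorname{int}P(x)$, another is the function of [4] used in [2],

$$\Delta_e(x,z)=\inf\{s\in\mathbb R: z+se(x)\in P(x)\}.$$

Define the gap function

$$\psi(x)=\sup_{y\in K(x)}\ \min_{t\in T(x)}\ \max_{z\in f(t,x,y)}\Delta(x,z).$$

The minimum is attained by lower semicontinuity, so $S=\{x\in\tilde K:\psi(x)\le0\}$. Perturbed data $(K_n,T_n,f_n,P_n,\Delta_n)$ of the same kind define $S_n$, $\tilde K_n$ and $\psi_n$.

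**Remark 2.1.** The gap function $g$ of [2] is $-\psi$ with $\sup_y$ and $\min_t$ interchanged. It describes the variant of the problem in which $t$ does not depend on $y$. All results below hold for that variant too. The order matters only in the proof of Lemma 3.1, which treats both cases.

We write $S_n\to S$ if $\limsup S_n\subset S\subset\liminf S_n$. A sequence of set-valued maps $G_n$ *outer converges continuously* to $G$ if $\limsup G_n(p_n)\subset G(p)$ whenever $p_n\to p$. It *inner converges continuously* if $G(p)\subset\liminf G_n(p_n)$ whenever $p_n\to p$, and it *converges continuously* if both hold. These properties pass to subsequences. We denote the Hausdorff metric by $d_H$, closed balls by $B(y,\rho)$, and Lebesgue measure by $|\cdot|$. We put $\operatorname{dist}(x,\emptyset)=\infty$.

We use two levels of convergence.

**(C1)** $K_n$ converges continuously to $K$, $T_n$ outer converges continuously to $T$, and $f_n$ inner converges continuously to $f$. Moreover, if $(x_n,z_n)\to(x,z)$ and $\limsup\Delta_n(x_n,z_n)\le0$ along a subsequence, then $z\in P(x)$.

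**(C2)** Whenever $(t_n,x_n,y_n,z_n)\to(t,x,y,z)$, the sets $K_n(x_n)$, $T_n(x_n)$, $f_n(t_n,x_n,y_n)$ converge in $d_H$ to $K(x)$, $T(x)$, $f(t,x,y)$, and $\Delta_n(x_n,z_n)\to\Delta(x,z)$.

Clearly (C2) implies (C1). For the distance scalarization, the last part of (C1) holds if $P_n$ outer converges continuously to $P$. For $\Delta_n=\Delta_e$, it holds if $P_n=P$ has closed graph and $e$ is continuous.

**Lemma 2.2.** *The following classical facts hold.*

1. *If $C,C'\subset\mathbb R^m$ are compact and convex, $B(y,\rho)\subset C$ and $d_H(C,C')\le\varepsilon<\rho$, then $B(y,\rho-\varepsilon)\subset C'$. (Compare support functions.)*
2. *The Steiner point of a compact convex set in $\mathbb R^d$ belongs to the set and is Lipschitz with respect to $d_H$* [16].
3. *If $\phi$ is a Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, then for almost every $a$ it has an invertible derivative at every point of $\phi^{-1}(a)$. (This follows from Rademacher's theorem and the area formula* [7]*.)*
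4. *(Nikodym* [15]*) There is a set of measure one in $[0,1]^2$ such that each of its points lies on a line meeting the set in no other point.*

## 3 Main Results: an exact criterion

**Lemma 3.1.**

1. *Assume (C1). If, along a subsequence, $x_n\in\tilde K_n$, $x_n\to x$ and $\limsup\psi_n(x_n)\le0$, then $x\in S$.*
2. *Assume (C2). If $x_n\to x$, then $\psi_n(x_n)\to\psi(x)$.*

*Proof.* (1) Outer convergence of $K_n$ gives $x\in K(x)$. Given $y\in K(x)$, choose $y_n\in K_n(x_n)$ with $y_n\to y$. Let $t_n\in T_n(x_n)$ attain the minimum for $y_n$. In the variant of Remark 2.1, choose $t_n$ before $y$. Along a further subsequence, $t_n\to t\in T(x)$.

Each $z\in f(t,x,y)$ is a limit of points $z_n\in f_n(t_n,x_n,y_n)$, and $\Delta_n(x_n,z_n)\le\psi_n(x_n)$. Hence $z\in P(x)$.

(2) Suppose that $u_n(p_n,q_n)\to u(p,q)$ whenever $(p_n,q_n)\to(p,q)$. Suppose also that $C_n(p_n)\to C(p)$ in $d_H$ whenever $p_n\to p$, with $C(p)$ compact. Then

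$$\sup_{q\in C_n(p_n)}u_n(p_n,q)\to\sup_{q\in C(p)}u(p,q).$$

Indeed, approximating points of $C(p)$ gives the lower bound. Near-maximizers have subsequences converging to points of $C(p)$, which gives the upper bound. The same holds for infima. Apply this to the three operations defining $\psi_n$, in either order. □

Consider the following conditions.

- $(H_g)$: For each $\varepsilon>0$ there are $\alpha>0$ and $n_0$ such that $\psi_n(x)\ge\alpha$ whenever $n\ge n_0$, $x\in\tilde K_n$ and $\operatorname{dist}(x,S_n)\ge\varepsilon$.
- $(H_c)$: Each $x\in S$ is a limit of points $x_n\in\tilde K_n$ with $\limsup\psi_n(x_n)\le0$.
- $(H_K)$: $S\subset\liminf\tilde K_n$.

The next proof follows the compactness argument of [14, 2].

**Theorem 3.2.** *Under (C1), $\limsup S_n\subset S$, and $S_n\to S$ if and only if $(H_g)$ and $(H_c)$ hold. Under (C2), $(H_c)$ is equivalent to $(H_K)$.*

*Proof.* The upper inclusion follows from Lemma 3.1(1), and the last assertion from Lemma 3.1(2).

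Assume $(H_g)$ and $(H_c)$. Let $x\in S$ and $\varepsilon>0$, and take $x_n$ from $(H_c)$. Eventually $\psi_n(x_n)<\alpha$, so $\operatorname{dist}(x_n,S_n)<\varepsilon$. Thus $x\in\liminf S_n$.

Conversely, let $S_n\to S$. Then $(H_c)$ holds with $x_n\in S_n$. If $(H_g)$ fails, there are $\varepsilon>0$ and, along a subsequence, points $x_n\in\tilde K_n$ with $\operatorname{dist}(x_n,S_n)\ge\varepsilon$ and $\limsup\psi_n(x_n)\le0$. By compactness and Lemma 3.1(1), we may assume $x_n\to x\in S$. Then $\operatorname{dist}(x_n,S_n)\to0$, a contradiction. □

**Example 3.3** (Consistency cannot be dropped). Let $A=[0,1]$, let $E$ be a point, and put

$$K(x)=\{x\},\qquad K_n(x)=\{(1-1/n)x\},\qquad f_n=f\equiv\{0\},\qquad P_n=P\equiv\mathbb R_+.$$

All data are continuous and converge uniformly. Since $\tilde K_n=S_n=\{0\}$, condition $(H_g)$ holds vacuously. But $S=[0,1]$. So the sufficiency in [2, Theorem 4.9] does not hold as stated.

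## 4 Lower convergence of the solution sets without the key assumption

From now on $X=\mathbb R^d$ with $d\ge2$. The map $K:\mathbb R^d\to2^A$ is $d_H$-continuous, with nonempty closed convex values.

**Definition 4.1.** The map $K$ is *admissible* if each $w\in\mathbb R^d$ satisfies one of the following:

1. $\dim K(w)=d$;
2. $\dim K(w)=d-1$ and $K$ is Hölder near $w$, with some exponent in $(0,1]$;
3. $\dim K(w)=0$ and $K$ is Lipschitz near $w$.

For $a\in\mathbb R^d$, define $K^a:A\to2^A$ by $K^a(x)=K(x+a)$. Put $F(w)=w-K(w)$. Then

$$x\in K^a(x)\iff a\in F(x+a).$$

For an open set $U\subset\mathbb R^d$, let $V(U)$ be the set of points $a$ for which there are a compact $D\subset U$ and $\varepsilon>0$ with the following property:

> $a\in G(D)$ for every upper semicontinuous map $G$ on $D$ with nonempty compact convex values and $\sup_{w\in D}d_H(G(w),F(w))<\varepsilon$.

Translating $G$ shows that $V(U)$ is open. We shall prove that it contains almost all of $F(U)$. The following planar estimate is the main tool.

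**Lemma 4.2.** *Let $I=[\rho_1,\eta]\subset(0,\infty)$, $d\nu=d\rho/\rho$ and $L=\nu(I)>0$. Let $b_1,\dots,b_N$ be real numbers at mutual distances at least $\delta>0$, and let $m_1,\dots,m_N\in\mathbb R$. Let $\Omega\subset I\times\mathbb R$ be a Borel set with sections $\Omega_\rho$. Suppose that, for each $i$,*

$$\big|\Omega_\rho\cap[b_i+m_i\rho-\delta,\ b_i+m_i\rho+\delta]\big|\ge\delta$$

*for all $\rho$ in a set of $\nu$-measure at least $L/2$. Then*

$$\frac1L\int_I|\Omega_\rho|\,d\nu\ \ge\ \frac{N\delta}{8\,(7+16L^{-1}\log N)}.$$

*Proof.* Order the $b_i$ increasingly, and let $\chi(\rho,b)$ be the number of indices $i$ with $|b-b_i-m_i\rho|\le\delta$. By assumption, $\iint_\Omega\chi\,db\,d\nu\ge N\delta L/2$. Also,

$$\int_I\!\int_{\mathbb R}\chi^2\,db\,d\nu\le2\delta\sum_{i,j}\nu\{\rho\in I:\ |b_i-b_j+(m_i-m_j)\rho|\le2\delta\}.$$

A term with $|i-j|\le3$ is at most $L$. If $n=|i-j|\ge4$, then $\beta=|b_i-b_j|\ge n\delta$, and the condition forces $\rho|m_i-m_j|\in[\beta-2\delta,\beta+2\delta]$. Since $\nu$ is invariant under dilations, that term is at most

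$$\log\frac{n+2}{n-2}\le\frac8n.$$

Hence $\iint\chi^2\,db\,d\nu\le2\delta N(7L+16\log N)$. The Cauchy–Schwarz inequality gives the claim. □

**Proposition 4.3.** *If $K$ is admissible, then $|F(U)\setminus V(U)|=0$ for every open $U\subset\mathbb R^d$.*

*Proof.* The function $\dim F(w)$ is lower semicontinuous, so the sets $U_k=\{w\in U:\dim F(w)=k\}$ are $\sigma$-compact. Therefore the sets $F(U_k)\setminus V(U)$ are $\sigma$-compact. We show that they are null for $k=d,\ 0,\ d-1$.

**Case $k=d$.** By Lemma 2.2(1), $\operatorname{int}F(w)\subset V(U)$ for $w\in U_d$. The interior of a convex body has positive lower density at every point of the body. Thus no point of $F(U_d)\setminus V(U)$ is a density point of this set, and the set is null.

**Case $k=0$.** Cover $U_0$ by countably many open balls in $U$ on which $F$ is Lipschitz. On one such ball, let $\phi(w)$ be the Steiner point of $F(w)$. By Lemma 2.2(3), it suffices to prove that $a=\phi(w)\in V(U)$ whenever $J=D\phi(w)$ is invertible.

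Put $w(p)=w+J^{-1}p$. For small $\rho>0$ we have $|\phi(w(p))-a-p|\le\rho/2$ on $B(0,\rho)$. If $G$ is within $\rho/2$ of $F$ on the compact set $w(B(0,\rho))$, then

$$p\mapsto p+a-\big(G(w(p))\cap B(\phi(w(p)),\rho/2)\big)$$

maps $B(0,\rho)$ into itself, with closed graph and nonempty convex values. Kakutani's theorem gives $p$ with $a\in G(w(p))$.

**Case $k=d-1$.** We proceed in four steps.

*Step 1: localization.* Fix $w_0\in U_{d-1}$. Choose orthonormal coordinates $(v,b)\in\mathbb R^{d-1}\times\mathbb R$ in the target such that $F(w_0)$ is parallel to $\{b=0\}$. Let $Q(w)$ be the projection of $F(w)$ to $\mathbb R^{d-1}$.

By Lemma 2.2(1), there are a closed cube $D\subset U$ centered at $w_0$, a point $c$ and $\kappa>0$ such that $B(c,4\kappa)\subset Q(w)$ for all $w\in D$. We take $D$ so small that $F$ is $\gamma$-Hölder on it. All values of $F$ on $D$ have dimension at least $d-1$, so $D_0=D\cap U_{d-1}$ is compact.

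For $w\in D_0$, the set $F(w)$ is the graph over $Q(w)$ of an affine function $h_w:\mathbb R^{d-1}\to\mathbb R$. The gradients of these functions are uniformly bounded, since $F(D)$ is bounded and $Q(w)\supset B(c,4\kappa)$.

Fix $v_0\in\mathbb R^{d-1}$ and choose $u\ne0$ with $|v_0+u-c|\le\kappa$. By a countable covering, it suffices to show that the compact set

$$\{(v,b)\in F(D_0)\setminus V(U):\ v\in B(v_0,\kappa)\}$$

is null. Write $v=su+\zeta$ with $\zeta\perp u$, and fix $\zeta$. Let $\Gamma$ be the resulting compact section in the $(s,b)$-plane, and let $\Gamma_s$ be its fiber over $s$. By Fubini's theorem, it suffices to prove $|\Gamma|=0$.

Choose $R$ with $\Gamma\subset[-R,R]^2$, and $M$ with $|\nabla h_w\cdot u|\le M$ for $w\in D_0$. If $w\in D$ and $v\in B(v_0,\kappa)\cap Q(w)$, then $B(v+u,2\kappa)\subset Q(w)$. By convexity,

$$B(v+\rho u,\,2\kappa\rho)\subset Q(w)\qquad(0<\rho\le1).\tag{4.1}$$

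*Step 2: intervals contained in $V(U)$.* Let $w,\tilde w\in D_0$. Suppose that a fixed ball centered at $\bar v$ lies in $Q(w')$ for all $w'$ in the segment $[w,\tilde w]$. We claim that

$$(\bar v,b)\in V(U)\quad\text{for every }b\text{ strictly between }h_w(\bar v)\text{ and }h_{\tilde w}(\bar v).\tag{4.2}$$

Let $G$ be as in the definition of $V(U)$, and sufficiently close to $F$ on the segment. By Lemma 2.2(1), the sets $J(w')=\{\beta:(\bar v,\beta)\in G(w')\}$ are nonempty compact intervals. The intervals $J(w)$ and $J(\tilde w)$ are close to $h_w(\bar v)$ and $h_{\tilde w}(\bar v)$, so they lie on opposite sides of $b$.

The closed sets $\{w':\min J(w')\le b\}$ and $\{w':\max J(w')\ge b\}$ are therefore nonempty, and they cover the segment. By connectedness they meet, and at a common point $b\in J(w')$. This proves (4.2).

*Step 3: most points of $\Gamma$ produce long intervals.* Fix $0<\eta<1$ and put

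$$W=\{p\in\mathbb R^2:\ 0<\operatorname{dist}(p,\Gamma)\le(M+2)\eta\}.$$

Divide $D$ into $\ell^d$ congruent closed cubes. On each of them, the oscillation of $F$ in $d_H$ is at most $C_0\ell^{-\gamma}$, with $C_0>0$ independent of $\ell$. Set

$$\delta=\ell^{-d-1},\qquad \rho_1=C_0\ell^{-\gamma}/\kappa,\qquad I=[\rho_1,\eta],\qquad L=\log(\eta/\rho_1).$$

Take $\ell$ so large that $\delta\le\eta$ and $L\ge2\log3$.

Fix $s$, and let $v=su+\zeta$. Call one of the small cubes $D'$ *thin* if the set $\{h_w(v):w\in D'\cap D_0\}$ has diameter at most $4\delta$. Together, these sets for the thin cubes have measure at most $4\ell^d\delta=4/\ell$. Remove them from $\Gamma_s$, and call the remainder $\Gamma_s'$.

Let $b\in\Gamma'_s$. Then $b=h_w(v)$ and $v\in Q(w)$ for some $w\in D_0$, and a small cube containing $w$ is not thin. That cube contains $\tilde w\in D_0$ with $|h_{\tilde w}(v)-b|\ge2\delta$. For $\rho\in I$, (4.1) and Lemma 2.2(1) give

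$$B(v+\rho u,\kappa\rho)\subset Q(w')\qquad\text{for all }w'\in[w,\tilde w].$$

So (4.2) applies at $\bar v=v+\rho u$. One endpoint of the resulting interval is $b+m\rho$, where $m=\nabla h_w\cdot u$. Its length has the form $|\beta+m'\rho|$ with $|\beta|\ge2\delta$. The inequality $|\beta+m'\rho|<|\beta|/2$ can hold only on an interval of the form $(\rho_*/2,\,3\rho_*/2)$, whose $\nu$-measure is $\log3\le L/2$.

For every other $\rho\in I$, we obtain an open interval of length $\delta$, with endpoint $b+m\rho$, in the fiber of $V(U)$ over $v+\rho u$. In the $(s,b)$-plane, it misses $\Gamma$ and lies within $(M+2)\eta$ of $(s,b)$. Hence it is contained in $W_{s+\rho}$.

*Step 4: conclusion.* Take a maximal $\delta$-separated set $b_1,\dots,b_N$ in $\Gamma'_s$. Then

$$|\Gamma_s|-4/\ell\le2N\delta,\qquad N\le2R/\delta+1.$$

Since $L=\gamma\log\ell+O(1)$, we have $L^{-1}\log N\le(d+2)/\gamma$ for all large $\ell$, uniformly in $s$ with $N\ge1$. Apply Lemma 4.2 with $\Omega_\rho=W_{s+\rho}$. It gives

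$$\frac1L\int_I|W_{s+\rho}|\,d\nu(\rho)\ge c_0\big(|\Gamma_s|-4/\ell\big),$$

where $c_0>0$ depends only on $d$ and $\gamma$. This inequality is trivial when $N=0$. Integrating over $s\in[-R,R]$ yields

$$|W|\ge c_0\big(|\Gamma|-8R/\ell\big).$$

Let $\ell\to\infty$ to get $|W|\ge c_0|\Gamma|$. As $\eta\downarrow0$, the bounded sets $W$ decrease to the empty set. Thus $|\Gamma|=0$. □

We now return to (GSVQEP). Let $e(x)\in\operatorname{int}P(x)$ and $\Delta=\Delta_e$, and assume that $T$, $f$, $e$ and $\Delta_e$ are continuous. For $(a,r)\in\mathbb R^d\times\mathbb R$, let $S(a,r)$ be the solution set of the *shifted problem*, whose data are

$$K^a,\qquad T,\qquad f(t,x,y)+re(x),\qquad P.$$

Since $\Delta_e(x,z+re(x))=\Delta_e(x,z)-r$, its gap function is $\psi^a-r$, where $\psi^a$ corresponds to $r=0$. By Kakutani's theorem, its feasible set $\tilde K^a$ is nonempty. Hence $S(a,r)\ne\emptyset$ for all sufficiently large $r$.

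A *convex perturbation* of the shifted problem is a sequence of data converging to it as in (C2), with each $K_n$ upper semicontinuous and convex-valued. No Hölder condition or restriction on dimension is placed on $K_n$.

**Theorem 4.4.** *Let $K$ be admissible. There is a set $\mathcal N\subset\mathbb R^d$, depending only on $K$, which is a countable union of compact null sets and has the following properties. For $a\notin\mathcal N$:*

1. *For every $r$ and every convex perturbation, $\tilde K_n\to\tilde K^a$.*
2. *For every $r$, including $r=0$, and every convex perturbation, $S_n\to S(a,r)$ if and only if $(H_g)$ holds.*
3. *There is a countable set $\mathcal R_a\subset\mathbb R$ such that, for $r\notin\mathcal R_a$, every convex perturbation satisfies $(H_g)$ and $S_n\to S(a,r)$.*

*Proof.* Let $\mathcal U$ be the family of open balls with rational centers and radii, and put

$$\mathcal N=\bigcup_{U\in\mathcal U}\big(F(U)\setminus V(U)\big).$$

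Each term is $\sigma$-compact, and it is null by Proposition 4.3. Fix $a\notin\mathcal N$.

(1) The upper inclusion follows from outer convergence of $K_n$. For the lower inclusion, note that $K_n\to K^a$ uniformly on the compact set $A$. Let $\pi$ be the projection onto $A$, and put $\lambda_n(x)=\min\{1,n\operatorname{dist}(x,A)\}$. Extend $K_n$ to $\mathbb R^d$ by

$$\hat K_n(x)=(1-\lambda_n(x))K_n(\pi x)+\lambda_n(x)K(x+a).$$

These maps are upper semicontinuous, have compact convex values in $A$, and converge uniformly to $K(\cdot+a)$. Hence $G_n(w)=w-\hat K_n(w-a)$ converges uniformly to $F$.

Let $x\in\tilde K^a$ and $x+a\in U\in\mathcal U$. Then $a\in F(U)$, so $a\in V(U)$. For all large $n$ there is therefore $w_n\in U$ with $a\in G_n(w_n)$. The point $x_n=w_n-a$ lies in $\hat K_n(x_n)\subset A$, so $x_n\in\tilde K_n$. Since $U$ can be arbitrarily small, $x\in\liminf\tilde K_n$.

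(2) Part (1) gives $(H_K)$, and Theorem 3.2 applies.

(3) We use the standard argument for sublevel sets; compare [3]. Let $\mathcal R_a$ consist of the finite numbers among

$$\inf\{\psi^a(x):x\in\tilde K^a\cap U\},\qquad U\in\mathcal U.$$

Let $r\notin\mathcal R_a$ and $x\in S(a,r)$, and take $U\in\mathcal U$ containing $x$. The infimum for $U$ is at most $r$ and differs from $r$. So some $x'\in\tilde K^a\cap U$ satisfies $\psi^a(x')<r$.

By (1), there are $x_n\in\tilde K_n$ with $x_n\to x'$. Lemma 3.1(2) gives $\psi_n(x_n)\to\psi^a(x')-r<0$, so eventually $x_n\in S_n$. Thus the closed set $\liminf S_n$ meets every neighborhood of $x$, and hence contains $x$. Theorem 3.2 supplies the upper inclusion and $(H_g)$. □

The theorem does not decide stability at an individual prescribed shift. The first example shows that the exceptional levels cannot be avoided, even for linear data.

**Example 4.5** (The set $\mathcal R_a$ cannot be dropped). Let $K\equiv A=[0,1]^2$, $P\equiv\mathbb R^2_+$ and

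$$f(t,x,y)=\big\{\big(\langle(1,2),y-x\rangle,\ \langle(2,1),y-x\rangle\big)\big\}.$$

Then $S(a,0)=\{0\}$ for every $a$. Replace $K$ by $K_n\equiv\{y\in A:y_1+y_2\ge1/n\}$. The two linear forms now have the unique minimizers $(1/n,0)$ and $(0,1/n)$, respectively. Hence $S_n=\emptyset$.

In the next two examples we take $f\equiv\{1\}$, $P\equiv\mathbb R_+$ and $e\equiv1$, and perturb only the constraint map. For $r\ge-1$, the solution sets then coincide with the feasible sets.

**Example 4.6** (Hölder continuity cannot be replaced by continuity in dimension $d-1$). First let $d=2$. Take a compact subset $\Gamma_0$ of positive measure in the Nikodym set of Lemma 2.2(4). The set

$$\{(w,\theta)\in\Gamma_0\times\mathbb S^1:\ w+\rho\theta\notin\Gamma_0\text{ for all }0<\rho\le1\}$$

is a $G_\delta$ and projects onto $\Gamma_0$. By the Jankov–von Neumann theorem [13, Theorem 18.1], it has a measurable selection $\theta$. By Lusin's theorem, there is a compact $\Gamma\subset\Gamma_0$ of positive measure on which $\theta$ is continuous and takes values in a half circle. Extend it to a continuous map $\theta:\mathbb R^2\to\mathbb S^1$.

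The function

$$\lambda_0(w)=\max\big(\{0\}\cup\{\rho\in[0,1]:w+\rho\theta(w)\in\Gamma\}\big)$$

is upper semicontinuous and vanishes on $\Gamma$. Hence $\mu(s)=\sup\{\lambda_0(w):\operatorname{dist}(w,\Gamma)\le s\}$ decreases to $0$ as $s\downarrow0$. It follows that

$$\lambda(w)=\int_1^2\mu\big(s\operatorname{dist}(w,\Gamma)\big)\,ds$$

is continuous, satisfies $\lambda_0\le\lambda\le1$, and vanishes on $\Gamma$. With $A=[-2,2]^2$, put

$$K(w)=\{-\rho\theta(w):\lambda(w)\le\rho\le2\}.$$

This is a continuous map whose values are nondegenerate segments. For $a\in\Gamma$ we have $0\in\tilde K^a$.

Obtain $K_n$ from $K^a$ by replacing $\lambda$ with $\lambda+1/n$. If $x\in\tilde K_n$ and $w=x+a$, then $x=-\rho\theta(w)$ with $\rho>\lambda_0(w)$, and $w+\rho\theta(w)=a\in\Gamma$. The definition of $\lambda_0$ forces $|x|=\rho>1$. Thus $0\notin\liminf S_n$ for all $a\in\Gamma$ and $r\ge-1$.

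For $d>2$, take the product of $A$ and of the values with $[-2,2]^{d-2}$. Convergence then fails for $a\in\Gamma\times\mathbb R^{d-2}$.

**Example 4.7** (The restrictions on dimension cannot be dropped). Let $0\le k\le d-2$ and $0<\gamma\le1$ satisfy $2\gamma<m:=k+2$. We adapt Kaufman's singular map [12].

Choose an integer $q\ge2$ so large that $\sigma=q^{-m}$ and $\tau=1/(2q^2)$ satisfy $\sigma<\tau^\gamma$. Divide $C=[-1,1]^m$ into $q^{2m}$ congruent cubes with centers $p_i$. Divide $[-1,1]^2$ into the same number of congruent squares, with centers $b_i$. Put $\Sigma_i(\xi)=p_i+\tau\xi$. Let $\beta_i:\mathbb R^m\to[0,1]$ be Lipschitz, equal to $1$ on $\Sigma_i(C)$, and supported in the interior of the $i$-th cube. Define

$$\Phi_0=0,\qquad \Phi_{j+1}=\sum_i\big(\beta_ib_i+\sigma\,\Phi_j\circ\Sigma_i^{-1}\big).$$

By induction, $\Phi_j$ vanishes outside $C$, and its image is contained in a finite union of segments in $[-1,1]^2$. Because the supports are disjoint, $\Phi_{j+1}-\Phi_j$ has supremum norm $O(\sigma^j)$ and Lipschitz constant $O((\sigma/\tau)^j)$. Its $\gamma$-Hölder seminorm is therefore $O((\sigma\tau^{-\gamma})^j)$.

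So $\Phi_j$ converges uniformly to a $\gamma$-Hölder map $\Phi$, which satisfies $\Phi\circ\Sigma_i=b_i+\sigma\Phi$ on $C$. The compact set $\Phi(C)$ is invariant under the contractions $y\mapsto b_i+\sigma y$. It therefore contains their attractor $[-1,1]^2$.

Write $w=(w',w'',w''')\in\mathbb R^2\times\mathbb R^k\times\mathbb R^{d-m}$ and $\bar w=(w',w'')$. Let $\chi:\mathbb R^m\to[0,1]$ be Lipschitz, equal to $1$ on $[-2,2]^m$ and to $0$ outside $[-3,3]^m$. With $A=[-5,5]^d$, put

$$K(w)=\{\chi(\bar w)(w'-\Phi(\bar w))\}\times[-5,5]^k\times\{0\}.$$

This map is $\gamma$-Hölder, and its values have dimension $k$. Given $a\in[-1,1]^d$, choose $\xi\in C$ with $\Phi(\xi)=a'$. Then $x=(\xi-\bar a,0)$ belongs to $\tilde K^a$.

Choose $\theta_n\in[-1,1]^2$ with $\theta_n\to0$ and $a'\notin\Phi_n(\mathbb R^m)+\theta_n$. Obtain $K_n$ from $K^a$ by replacing $\Phi$ with $\Phi_n+\theta_n$. A point $y\in\tilde K_n$ with $\|y-x\|_\infty\le1$ would satisfy $\chi(\bar y+\bar a)=1$, and hence $a'=\Phi_n(\bar y+\bar a)+\theta_n$. This is impossible. Thus $x\notin\liminf S_n$, for every $a\in[-1,1]^d$ and $r\ge-1$.

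Theorem 4.4 and the last two examples give the following classification. Example 4.7 applies to every $k\le d-2$ when $\gamma<1$, and to $1\le k\le d-2$ when $\gamma=1$.

**Corollary 4.8.** *Let $d\ge2$ and $0\le k\le d$, and consider constraint maps all of whose values have dimension $k$. The conclusions of Theorem 4.4 hold*

1. *for all continuous maps of this kind if and only if $k=d$;*
2. *for all $\gamma$-Hölder maps of this kind, with $0<\gamma<1$ fixed, if and only if $k\in\{d-1,d\}$;*
3. *for all Lipschitz maps of this kind if and only if $k\in\{0,d-1,d\}$.*

*In each remaining case, there is a problem for which convergence fails on a set of shifts $(a,r)$ of positive measure. In particular, the conclusions hold for every Lipschitz convex-valued constraint map, with no restriction on the dimensions of its values, if and only if $d=2$.*
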